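\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Well-posedness of Multi-parameter Tikhonov Regularisation\\
  by Reduction to a Single Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
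  We give a short proof of Grasmair's result that multi-parameter Tikhonov
  regularisation on topological spaces is stable and convergent
  under errors in the data and in the operator.
  From each parameter vector we split off the largest multiple of the limiting
  direction that leaves a non-negative remainder.
  This produces one inequality with a single parameter and a fixed regularisation term,
  from which both stability and convergence can be read off.
  The argument requires coercivity and lower semi-continuity only of this fixed term.
\end{abstract}

\section{Introduction}

If $F(x)=y$ is an ill-posed equation between Hilbert spaces,
Tikhonov's method takes as an approximate solution a minimiser of
\[
\norm{F(x)-y}^2 + \alpha\norm{x}^2\;.
\]
The usual justification of the method~\cite{EngKunNeu89,HofKalPoeSch07,SeiVog89}
compares the minimiser with a fixed element, obtains a bound for the regularisation
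term, and passes to the limit along a sub-sequence.
When several kinds of a--priori information are to be combined,
and the noise calls for a general similarity measure $\cS$,
one minimises instead
\[
\cS(F(x),y) + \sum_{k=1}^n \alpha_k\cR_k(x)\;.
\]
Now the comparison no longer bounds every regularisation term,
because some of the parameters may become negligible relative to the others.

The main result of Grasmair's paper~\cite{Gra11} is that the method is nevertheless
well-posed, on arbitrary topological spaces and with inexact operators.
It consists of a stability statement~\cite[Prop.~3.2]{Gra11}
and a convergence theorem~\cite[Thm.~3.3]{Gra11}.
These are proved by two separate arguments, which rest on a lemma about the similarity term
and carry the $n$ varying weights through the passage to the limit.

Related results are known in other settings.
Ito, Jin, and Takeuchi~\cite{ItoJinTak11} prove convergence under the discrepancy principle
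for two terms whose parameters have a positive limiting ratio.
Bredies and Holler~\cite{BreHol20} allow a vanishing ratio for sums of total variation functionals.
Holler, Huber, and Knoll~\cite[Thm.~2.5]{HolHubKno18} deduce stability and convergence
from one statement, for one regularisation term and several similarity terms.
A joint statement for regularisation graphs, with weights assumed to approach their limits
from above, is due to Bredies, Carioni, and Holler~\cite[Thm.~6.8]{BreCarHol22}.
Another route is $\Gamma$-convergence of the rescaled functionals;
see~\cite{BenBur18} and, for a single parameter and inexact operators, \cite{BelHarSch25}.

In this paper, we remove the varying weights before any limit is taken.
If the parameter vectors $\alpha^{(l)}$ have the limiting direction $\bar\alpha$, we write
\[
\alpha^{(l)} = t_l\bar\alpha + \rho^{(l)}\,,
\qquad \rho^{(l)} \ge 0\,, \qquad \rho^{(l)} = o(t_l)\;.
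\]
At the minimiser, the contribution of $\rho^{(l)}$ can be dropped because of its sign.
At the comparison element, it is of lower order.
What remains is a problem with the single parameter $t_l$ and the fixed regularisation term
$\sum_k\bar\alpha_k\cR_k$.
Thus no lower limits of the individual weighted terms have to be estimated,
the minimisers need not be traced into a prescribed compact set,
and no $\Gamma$-limit has to be identified.

The comparison argument itself is classical.
The setting, the treatment of operator errors, and the choice of comparison elements
are those of~\cite{Gra11}, and the idea of obtaining stability and convergence together
is found in~\cite{HolHubKno18}.
The step we add is the above splitting, which we have not seen used for this purpose.
No result of these papers is needed in the proofs.
Finally, and independently of the main result,
we correct a constant in the error estimate of~\cite{Gra11}.

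\section{Preliminaries}

We recall the setting of~\cite{Gra11}.
Let $(X,\tau)$ be a topological space, $Y$ a set, and
$\cS\colon Y\times Y\to\R_{\ge0}$ a function that vanishes precisely on the diagonal.
The set $Y$ carries the coarsest topology $\sigma$ for which all the functions
$\cS(w,\cdot)$, $w \in Y$, are continuous.
Given $\cR_1,\ldots,\cR_n\colon X\to[0,+\infty]$ and $\alpha\in\R^n_{\ge0}$, we write
\[
\abs{\alpha} := \sum_k\alpha_k\,,\qquad
\cR_\alpha := \sum_k\alpha_k\cR_k\,,\qquad
\cT(x;\alpha,y,F) := \cS(F(x),y)+\cR_\alpha(x)\,,
\]
with the convention $0\cdot\infty=0$.
The set $\cD$ of points at which all the $\cR_k$ are finite is assumed to be non-empty.

Compactness, lower semi-continuity, and coercivity are always meant sequentially.
In particular, a sequence along which a coercive functional is bounded
has a convergent sub-sequence.
Note that the set consisting of a convergent sequence, its limit,
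and finitely many further points is compact.

\begin{assumption}\label{ass:basic}
  The functionals $\cR_1,\ldots,\cR_n$ are coercive and lower semi-continuous.
\end{assumption}

Then $\cR_\alpha$ has the same two properties for every $\alpha\in\R^n_{\ge0}\setminus\{0\}$,
as it is a sum of lower semi-continuous terms and dominates a positive multiple of some $\cR_k$.

\begin{definition}
  A mapping $F\colon X\to Y$ belongs to the class $\cF(\tau)$, if it has the following properties:
  \begin{itemize}
  \item[(F1)] The function $(x,y)\mapsto\cS(F(x),y)$ is lower semi-continuous on $X\times Y$.
  \item[(F2)] Given $x\in X$ and $y\in Y$, one can find $z_m\in\cD$ with $z_m\to x$,
    $\cS(F(z_m),y)\to\cS(F(x),y)$, and $\cR_k(z_m)\to\cR_k(x)$ for all $k$.
  \end{itemize}
\end{definition}

\begin{definition}
  For $F,G\colon X\to Y$, $K\subset X$, and $L\subset Y$ let
  \[
  d_{K,L}(F,G) := \sup_{x\in K,\ w\in L}\,\bigl\lvert\cS(F(x),w)-\cS(G(x),w)\bigr\rvert\;.
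  \]
  We write $F^{(l)}\to F$, if $d_{K,L}(F^{(l)},F)\to0$ for all compact sets $K$ and $L$.
\end{definition}

\section{Well-posedness}

Throughout this section, we consider data $y^{(l)}\to y$, operators $F^{(l)}\to F$,
and parameters $\alpha^{(l)}\in\R^n_{\ge0}\setminus\{0\}$.
We denote by $x^{(l)}$ any minimiser of $\cT(\cdot;\alpha^{(l)},y^{(l)},F^{(l)})$
and by $L$ the compact set $\{y\}\cup\{y^{(l)}:l\in\N\}$.

\subsection{Reduction to a Single Parameter}

\begin{lemma}\label{le:main}
  Let $F$ satisfy \textup{(F1)}, let $\abs{\alpha^{(l)}}\to a\in\R_{\ge0}$ and
  $\alpha^{(l)}/\abs{\alpha^{(l)}}\to\bar\alpha$,
  and let $\cR:=\cR_{\bar\alpha}$ be coercive and lower semi-continuous.
  Suppose that
  \[
  e(z) := \limsup_l\frac{\cS(F^{(l)}(z),y^{(l)})}{\abs{\alpha^{(l)}}}
  \]
  is finite for some $z\in\cD$.
  Then a sub-sequence of $\{x^{(l)}\}_{l\in\N}$ converges to a point $x^*$
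  such that, for all $z\in\cD$,
  \begin{align}
    \cR(x^*) &\le \cR(z)+e(z)\,,\label{eq:A}\\
    \cS(F(x^*),y)+a\cR(x^*) &\le \cS(F(z),y)+a\cR(z)\;.\label{eq:B}
  \end{align}
\end{lemma}

\begin{proof}
  Let
  \[
  t_l := \min\bigl\{\alpha_k^{(l)}/\bar\alpha_k : \bar\alpha_k>0\bigr\}\;.
  \]
  Then $t_l\bar\alpha\le\alpha^{(l)}$ componentwise, and $t_l/\abs{\alpha^{(l)}}\to1$.
  In particular, $t_l>0$ for large $l$, $t_l\to a$, and $\alpha^{(l)}/t_l\to\bar\alpha$.
  Hence $\cR_{\alpha^{(l)}}\ge t_l\cR$ on $X$, while
  $\cR_{\alpha^{(l)}}(z)/t_l\to\cR(z)$ for each $z\in\cD$.
  Comparing the minimiser $x^{(l)}$ with $z\in\cD$ therefore gives
  \begin{equation}\label{eq:single}
    \cS(F^{(l)}(x^{(l)}),y^{(l)})+t_l\cR(x^{(l)})
    \le \cS(F^{(l)}(z),y^{(l)})+t_l\bigl(\cR(z)+o(1)\bigr)\;.
  \end{equation}

  Omitting the first term and dividing by $t_l$, we find
  $\limsup_l\cR(x^{(l)})\le\cR(z)+e(z)$, and this bound is finite for some $z$.
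  By coercivity, we can pass to a sub-sequence along which $\cR(x^{(l)})$ is bounded
  and $x^{(l)}\to x^*$.
  Lower semi-continuity of $\cR$ gives~\eqref{eq:A}.

  The set $C:=\{z,x^*\}\cup\{x^{(l)}:l\in\N\}$ is now compact.
  Replacing $F^{(l)}$ by $F$ in~\eqref{eq:single} changes either side by at most
  $d_{C,L}(F^{(l)},F)\to0$, and so
  \[
  \cS(F(x^{(l)}),y^{(l)})+t_l\cR(x^{(l)}) \le \cS(F(z),y^{(l)})+t_l\cR(z)+o(1)\;.
  \]
  As $t_l\to a$ and $\cR(x^{(l)})$ is bounded, taking lower limits yields~\eqref{eq:B};
  here we use (F1) and the lower semi-continuity of $\cR$ on the left,
  and the definition of $\sigma$ on the right.
\end{proof}

\subsection{Existence and Stability}

The next result comprises Propositions~3.1 and~3.2 of~\cite{Gra11}.
It is the case $a>0$ of the lemma.

\begin{proposition}\label{pr:stab}
  Suppose that Assumption~\ref{ass:basic} holds, $F\in\cF(\tau)$,
  and $\alpha\in\R^n_{\ge0}\setminus\{0\}$.
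  Then $\cT(\cdot;\alpha,y,F)$ has a minimiser.
  If $\alpha^{(l)}\to\alpha$, then a sub-sequence of $\{x^{(l)}\}_{l\in\N}$
  converges to such a minimiser.
\end{proposition}

\begin{proof}
  The functional $\cT:=\cT(\cdot;\alpha,y,F)$ is finite on $\cD$, coercive,
  and lower semi-continuous.
  Thus a minimising sequence has a convergent sub-sequence, and its limit is a minimiser.

  If $\alpha^{(l)}\to\alpha$, then Lemma~\ref{le:main} applies with $a=\abs{\alpha}>0$
  and $a\cR=\cR_\alpha$, since $e(z)=\cS(F(z),y)/a$ is finite for every $z$.
  Inequality~\eqref{eq:B} says that $\cT(x^*)\le\cT(z)$ for $z\in\cD$.
  By (F2), every value of $\cT$ is a limit of values taken on $\cD$,
  so $x^*$ minimises $\cT$ on $X$.
\end{proof}

\subsection{Convergence}

The case $a=0$ of the lemma gives Theorem~3.3 of~\cite{Gra11}.

\begin{theorem}\label{th:conv}
  Suppose that Assumption~\ref{ass:basic} holds, $F\in\cF(\tau)$,
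  and $F(x_0)=y$ for some $x_0\in\cD$.
  With $K:=\bigcup_k\{x\in X:\cR_k(x)\le\cR_k(x_0)+1\}$, assume that
  \begin{equation}\label{eq:choice}
    \abs{\alpha^{(l)}}\to0
    \qquad\text{ and }\qquad
    \frac{\cS(y,y^{(l)})+d_{K,L}(F^{(l)},F)}{\abs{\alpha^{(l)}}}\to0\;.
  \end{equation}
  Then every sub-sequence of $\{x^{(l)}\}_{l\in\N}$ along which
  $\alpha^{(l)}/\abs{\alpha^{(l)}}$ tends to some $\bar\alpha$
  has a further sub-sequence converging to a point $x^\dagger$ with $F(x^\dagger)=y$ and
  \begin{equation}\label{eq:min}
    \cR_{\bar\alpha}(x^\dagger)\le\inf\bigl\{\cR_{\bar\alpha}(z):z\in\cD,\ F(z)=y\bigr\}\;.
  \end{equation}
\end{theorem}

\begin{proof}
  If $z\in K$ and $F(z)=y$, then
  $\cS(F^{(l)}(z),y^{(l)})\le\cS(y,y^{(l)})+d_{K,L}(F^{(l)},F)$,
  and thus $e(z)=0$ by~\eqref{eq:choice}.
  This holds in particular for $x_0$.
  Apply Lemma~\ref{le:main} to the given sub-sequence, with $a=0$, and set $x^\dagger:=x^*$.
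  Inequality~\eqref{eq:B} with $z=x_0$ gives $\cS(F(x^\dagger),y)=0$, that is, $F(x^\dagger)=y$.
  Inequality~\eqref{eq:A} gives $\cR_{\bar\alpha}(x^\dagger)\le\cR_{\bar\alpha}(z)$
  for all solutions $z\in\cD\cap K$.
  If $z\notin K$, then $\cR_k(z)>\cR_k(x_0)$ for all $k$, and hence
  $\cR_{\bar\alpha}(z)\ge\cR_{\bar\alpha}(x_0)\ge\cR_{\bar\alpha}(x^\dagger)$.
\end{proof}

This completes the proof of the main result of~\cite{Gra11}.

\begin{remark}
  The proofs use less than is assumed in~\cite{Gra11}.
  In place of Assumption~\ref{ass:basic}, it suffices that the one functional
  $\cR_\alpha$ (in Proposition~\ref{pr:stab}) or $\cR_{\bar\alpha}$ (in Theorem~\ref{th:conv})
  be coercive and lower semi-continuous.
  Terms with limiting weight zero may then be arbitrary non-negative functionals,
  and the remaining terms need only be jointly coercive
  (cf.~\cite[Ass.~2.1]{ItoJinTak11}).
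  Moreover, the hypothesis $F^{(l)}\in\cF(\tau)$ of~\cite{Gra11} serves only to guarantee
  that the minimisers $x^{(l)}$ exist, and (F2) is not needed for Theorem~\ref{th:conv}.
\end{remark}

\begin{remark}
  It is stated in~\cite{Gra11}, without an example, that $\cD$ cannot in general be replaced
  by $X$ in~\eqref{eq:min}.
  To confirm this, take $X=[0,1]$, $Y=\R$, $\cS(v,w)=\abs{v-w}$, $F^{(l)}(x)=F(x)=x(1-x)$,
  $y^{(l)}=y=0$, $\cR_1(x)=x$, and $\cR_2(x)=1/x$ with $\cR_2(0)=+\infty$.
  For $\alpha^{(l)}=(l^{-2},l^{-3})$ the hypotheses of Theorem~\ref{th:conv} hold
  with $x_0=1$ and $\bar\alpha=(1,0)$.
  On $[0,1/2]$ the Tikhonov functional is at least $x/2+l^{-3}/x\ge\sqrt{2}\,l^{-3/2}$,
  which for large $l$ exceeds its value $l^{-2}+l^{-3}$ at $x=1$.
  Hence $x^\dagger=1$, although the solution $x=0$ has a smaller value of $\cR_{\bar\alpha}=\cR_1$.
\end{remark}

\section{Convergence Rates}

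Besides well-posedness, \cite[Thm.~4.2]{Gra11} contains an error estimate
based on the variational inequalities of~\cite{HofKalPoeSch07}.
One of its constants has to be enlarged.
We derive a corrected version along the lines of the original argument.

\begin{assumption}\label{ass:var}
  There is $s\ge1$ such that $\cS(u,v)\le s\bigl(\cS(u,w)+\cS(w,v)\bigr)$ for all $u,v,w\in Y$.
  Moreover, $x^\dagger\in\cD$ solves $F(x^\dagger)=y$, and there are functions
  $D^k\colon X\to\R_{\ge0}$ and $\Phi_k\colon\R_{\ge0}\to\R_{\ge0}$ with $\Phi_k(0)=0$ such that
  \[
  D^k(x)\le\cR_k(x)-\cR_k(x^\dagger)+\Phi_k\bigl(\cS(F(x),y)\bigr)
  \qquad\text{ for all } x\in X \text{ and all } k\;.
  \]
\end{assumption}

\begin{proposition}\label{pr:rates}
  Under Assumption~\ref{ass:var}, let $\alpha\in\R^n_{\ge0}\setminus\{0\}$
  and let $x$ minimise $\cT(\cdot;\alpha,y^\delta,F^\delta)$.
  Define $K$ as in Theorem~\ref{th:conv} with $x_0=x^\dagger$, and set
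  \[
  d:=d_{K,\{y\}}(F^\delta,F)\,,\qquad
  \Psi(\alpha):=\sup_{t\ge0}\Bigl(s^2\sum_k\alpha_k\Phi_k(t)-t\Bigr)\;.
  \]
  If $s\bigl(d+\cS(y,y^\delta)\bigr)\le\abs{\alpha}$, then
  \[
  \sum_k\alpha_kD^k(x)
  \le\Bigl(s+\frac{1}{s^2}\Bigr)d+s\,\cS(y,y^\delta)+\frac{\cS(y^\delta,y)}{s}+\frac{\Psi(\alpha)}{s^2}\;.
  \]
\end{proposition}

\begin{proof}
  Let $r:=\cS(F^\delta(x),y^\delta)$ and $t:=\cS(F(x),y)$.
  Comparison with $x^\dagger\in K$ gives
  \[
  r+\cR_\alpha(x)-\cR_\alpha(x^\dagger)\le\cS(F^\delta(x^\dagger),y^\delta)
  \le s\bigl(d+\cS(y,y^\delta)\bigr)\le\abs{\alpha}\;.
  \]
  This forces $x\in K$, and therefore
  $t\le d+\cS(F^\delta(x),y)\le d+sr+s\,\cS(y^\delta,y)$.
  Insert these two bounds into
  \[
  \sum_k\alpha_kD^k(x)\le\cR_\alpha(x)-\cR_\alpha(x^\dagger)+\frac{t+\Psi(\alpha)}{s^2}
  \]
  and use that $r/s-r\le0$.
\end{proof}

\begin{remark}
  In~\cite[Thm.~4.2]{Gra11}, the coefficient of $d$ is $s$ and that of $\cS(y,y^\delta)$ is $s+1$.
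  The former is too small.
  Take $X=[0,1]$, $Y=\R$, $\cS(v,w)=\abs{v-w}$, $s=n=1$, $F(x)=\cR_1(x)=x$,
  $x^\dagger=y=y^\delta=0$, $\Phi_1(t)=t$, and $D^1(x)=2x$.
  For $1/2<\alpha<1$ and $F^\delta(x)=x-\varepsilon$ with small $\varepsilon>0$,
  the minimiser is $x=\varepsilon$.
  Then $d=\varepsilon$ and $\Psi(\alpha)=0$, but $\alpha D^1(x)=2\alpha d>d$.
  The correction does not change the order of the estimate.
\end{remark}

\section{Conclusion}

We have derived the stability and the convergence of multi-parameter Tikhonov regularisation,
in the full generality of~\cite{Gra11}, from the single-parameter inequality~\eqref{eq:single}.
Divided by $t_l$, this inequality provides compactness and the minimality property of the limit.
Left undivided, it shows that the limit solves the limiting problem,
which is a Tikhonov problem if $a>0$ and the equation $F(x)=y$ if $a=0$.
That the parameters may decay at different rates requires no separate treatment,
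because the terms of lower order are discarded by their sign at the outset.

\end{document}
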